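\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ymis}{Y_{\rm mis}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Short Proof of Loss Equivalence for the\\ Kernel-Expanded Stochastic Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-expanded stochastic neural network (K-StoNet) of Sun and Liang is justified by an approximation theorem: its complete-data log-likelihood approaches the log-likelihood of the noiseless network, uniformly in the parameters, even when the depth and widths grow with the sample size. As printed, the theorem is false, because it omits a divergent term that does not involve the parameters. We restore this term, make two growth conditions precise, and give a short proof. The proof rests on one deterministic inequality for the effect of the noise on the output, with a constant free of the depth and widths. It needs no Taylor expansion, law of large numbers or compactness, and it gives an explicit error bound under a weaker condition on the hidden noise. Three examples show that none of the amendments can be dropped.
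\end{abstract}

\section{Introduction}

Deep neural networks are hard to analyze with classical statistical tools, since the weights of all layers interact in one nonconvex loss function. Adding noise to the hidden units turns such a network into a chain of ordinary regressions. This device is useful only if the noisy network still poses essentially the same estimation problem as the original one.

A series of papers has pursued this idea. \citet{SunLiang2022} introduced a kernel-expanded neural network (KNN) and its noisy version, K-StoNet. Their Theorem 2 asserts that the two log-likelihoods agree asymptotically, uniformly over the parameter space. It is the main new theorem of that paper; the other two are drawn from \citet{NguyenHein2017} and \citet{Liang2018}. Its proof expands the complete-data log-likelihood in the latent variables, computes the gradient layer by layer, bounds moments of the propagated noise, applies the weak law of large numbers, and appeals to compactness for uniformity. \citet{LiangSunLiang2022} gave an analogue for networks with a linear first layer, which was then quoted and applied by \citet{SunLiang2025} and \citet{Kim2026}. We know of no later simplification of the proof.

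This paper replaces that argument by a direct comparison of two forward passes, one with noise and one without. The comparison holds for all parameter values at once, so uniformity follows without any limit theorem. It also shows that the printed statement cannot be proved: the two log-likelihoods differ by the log-density of the noise, which tends to infinity. This term is free of the parameters and affects neither likelihood ratios nor maximizers. {\it We prove the theorem with this term accounted for, for regression and classification, for every Lipschitz activation function, and with growing depth and widths.}

The ingredients have a long history. Expressing latent variables through their driving noise is the non-centered parameterization; see \citet{Papaspiliopoulos2007} and, for the factorization (\ref{factor}) below, \citet{KingmaWelling2014}. Layerwise perturbation bounds were used, for example, by \citet{Szegedy2014}, \citet{Bartlett2017} and \citet{Neyshabur2018}, and a layerwise recursion for the noise also appears in the proof of \citet{SunLiang2022}. Our contribution is to close this recursion with a dimension-free constant and to show that it makes the rest of their argument unnecessary.

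Section \ref{modelsection} sets up the two models and states the results. Section \ref{examplesection} gives the counterexamples, and Section \ref{discussionsection} discusses the scope of the theorem. The Appendix contains the proofs.

\section{The Kernel-Expanded Stochastic Neural Network}\label{modelsection}

\subsection{A Noise Representation of K-StoNet}

Let $\phi$ be the feature map of the radial basis function kernel, so that $\|\phi(x)\|=1$. Consider $h$ hidden layers of widths $m_1,\ldots,m_h$, an output layer of width $m=m_{h+1}$, and parameters $\theta=(b_1,\beta,b_2,w_2,\ldots,b_{h+1},w_{h+1})$. All norms are Euclidean, that is, Frobenius for matrices. For an input $x$ and a noise vector $e=(e_1,\ldots,e_h)$ with $e_k\in\mathbb{R}^{m_k}$, put
\begin{equation}\label{network}
\begin{split}
Y_1&=b_1+\beta\phi(x)+e_1,\\
Y_k&=b_k+w_k\Psi(Y_{k-1})+e_k,\qquad k=2,\ldots,h,\\
\mu_\theta(x,e)&=b_{h+1}+w_{h+1}\Psi(Y_h),
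\end{split}
\end{equation}
where $\Psi$ applies an activation function $\psi$ to each coordinate. Given the output $\mu$, the response $Y$ has density $p(y|\mu)$. For regression this is the $N(\mu,\sigma^2I_m)$ density, where $\sigma=\sigma_{h+1}$. For classification it is the logit model $p(y|\mu)\propto\exp(\mu_y/\sigma^2)$, possibly with a reference class whose score is fixed at zero.

The KNN takes $e=0$. The K-StoNet takes $e$ random with independent coordinates, and its latent variables are $\Ymis=(Y_1,\ldots,Y_h)$. Here $e_k\sim N(0,\sigma_k^2I_{m_k})$ for $k\geq2$, while each coordinate of $e_1$ has density
\[
f(t)=\frac{C}{2(1+C\varepsilon)}\exp\{-C(|t|-\varepsilon)_+\},\qquad 0\leq\varepsilon\leq\sigma_1:=1/C.
\]
The second moment of $f$ is $\frac{2}{C^2}+\frac{\varepsilon^2(C\varepsilon+3)}{3(C\varepsilon+1)}\leq3\sigma_1^2$. Hence
\begin{equation}\label{energy}
s^2:=\E\|e\|^2\leq3\sum_{k=1}^h m_k\sigma_k^2.
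\end{equation}
Let $q$ denote the density of $e$. The conditional density of $Y_k$ given the preceding layer is the density of $e_k$ evaluated at the residual, so the likelihoods of the K-StoNet and the KNN are, respectively,
\begin{equation}\label{factor}
\pi(Y,\Ymis|X,\theta)=q(e)\,p\big(Y|\mu_\theta(X,e)\big),
\qquad
\pi(Y|X,\theta)=p\big(Y|\mu_\theta(X,0)\big).
\end{equation}
The following lemma is the only property of the network that we need.

\begin{lemma}\label{lem}
Suppose $\psi$ is $c$-Lipschitz and $\|\theta\|\leq r$. Let $L=\exp(c^2r^2/2)$. Then, for all $x$ and $e$,
\[
\|\mu_\theta(x,e)-\mu_\theta(x,0)\|\leq L\|e\|.
\]
\end{lemma}

\subsection{K-StoNet as a Uniform Approximator to KNN}

For $i=1,\ldots,n$, let $(X^{(i)},Y^{(i)})$ be distributed as $(X,Y)$ and let $e^{(i)}$ have density $q$. No independence is needed across observations or between the data and the noise. Let $\Ymis^{(i)}$ be the latent variables defined by (\ref{network}) from $X^{(i)}$, $e^{(i)}$ and $\theta$. Define
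\begin{gather*}
\ell_n^{S}(\theta)=\frac1n\sum_{i=1}^n\log\pi(Y^{(i)},\Ymis^{(i)}|X^{(i)},\theta),
\qquad
\ell_n(\theta)=\frac1n\sum_{i=1}^n\log\pi(Y^{(i)}|X^{(i)},\theta),\\
H_n=\frac1n\sum_{i=1}^n\log q(e^{(i)}).
\end{gather*}
Note that $H_n$ does not depend on $\theta$. Our conditions are numbered to match Assumption 2 of \citet{SunLiang2022}.

\begin{assump}\label{ass}
(i) The parameter space $\Theta$ lies in the ball $\|\theta\|\leq r$ for a constant $r$;
(ii) in the regression case, $M^2:=\sup_{\theta\in\Theta}\E\|Y-\mu_\theta(X,0)\|^2=O(m)$;
(iii) $\psi$ is $c$-Lipschitz for a constant $c$;
(iv) the depth, widths and noise levels may vary with $n$;
and (v) $\sigma$ is bounded away from zero, and $m\sum_{k=1}^h m_k\sigma_k^2\to0$.
\end{assump}

In two respects this asks less than the original assumption. First, $\Theta$ need not be compact. Second, the original noise condition is $m(\prod_{j=k+1}^h m_j^2)m_k\sigma_k^2=o(1/h)$ over $1\leq k\leq h$, which gives ours upon dropping the product and summing over $k$. In two other respects we have to specify how the original assumption is read.

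\begin{itemize}
\item It states $\sigma=O(1)$, which we read as ``of exact order one''. The original proof also needs this, since it divides by $\sigma^2$, and \citet{Kim2026} take $\sigma$ constant. An upper bound alone is not enough (Section \ref{ex2}).

\item It states $\E(\log\pi(Y|X,\theta))^2<\infty$ for each $\theta$. For a fixed network and data distribution this implies (ii), because $\mu_\theta(x,0)$ is bounded in $(\theta,x)$. When they vary with $n$, finiteness alone is not enough (Section \ref{ex3}), and we read the condition as a uniform bound. Even $\sup_\theta\E(\log\pi(Y|X,\theta))^2=O(m^2)$ implies (ii), because $\|Y-\mu_\theta(X,0)\|^2=-2\sigma^2\log\pi(Y|X,\theta)+O(m)$ when $\sigma$ is of order one.
\end{itemize}

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, as $n\to\infty$,
\begin{equation}\label{main}
D_n:=\sup_{\theta\in\Theta}\big|\ell_n^{S}(\theta)-H_n-\ell_n(\theta)\big|\to0
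\end{equation}
in mean, and hence in probability. More precisely, for every $n$,
\[
\E D_n\leq
\begin{cases}
\sigma^{-2}Ls\,(3M+4rL+Ls/2)&\text{for regression},\\
\sqrt2\,\sigma^{-2}Ls&\text{for classification}.
\end{cases}
\]
\end{theorem}

Theorem 2 of \citet{SunLiang2022} claims (\ref{main}), in probability, without the term $H_n$. That claim fails for every K-StoNet satisfying Assumption \ref{ass}.

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, $H_n\pto+\infty$. Consequently, $\inf_{\theta\in\Theta}\{\ell_n^{S}(\theta)-\ell_n(\theta)\}\pto+\infty$.
\end{proposition}

The original proof loses $H_n$ in two places. It equates the two log-likelihoods at $e=0$, which omits $\log q(0)$. It also neglects a Taylor remainder containing $\log q(e)-\log q(0)$, which does not vanish as the noise shrinks. If the density of $(Y,e)$ is taken relative to the law of $e$ in place of Lebesgue measure on the noise, then the factor $q$ disappears from (\ref{factor}) and the equality at $e=0$ becomes true. With that normalization, (\ref{main}) is the printed conclusion word for word.

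The consistency result that \citet[Lemma 2]{SunLiang2022} draw from their theorem follows equally from (\ref{main}). Let $Q^*(\theta)=\E\log\pi(Y|X,\theta)$. The extra hypotheses in the second part below are the two properties of the KNN on which their deduction rests.

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} holds and $\hat\theta_n$ maximizes $\ell_n^S$ over $\Theta$. Then $\sup_\Theta\ell_n-\ell_n(\hat\theta_n)\pto0$. Suppose further that $\sup_\Theta|\ell_n-Q^*|\pto0$, and that $\theta^*\in\Theta$ is such that, for each $\rho>0$, the gap $Q^*(\theta^*)-\sup_{\theta\in\Theta:\|\theta-\theta^*\|\geq\rho}Q^*(\theta)$ is bounded below by a positive constant. Then $\|\hat\theta_n-\theta^*\|\pto0$.
\end{corollary}

\section{Illustrative Examples}\label{examplesection}

Each of the following examples satisfies the literal assumptions of \citet{SunLiang2022}. Throughout, $h=m=1$, $C=n$ and $\varepsilon=1/n$, and all parameters not mentioned are zero. The observations and their noise vectors are independent across $i$, and $Y\sim N(0,\sigma^2)$ is independent of $(X,e)$. A coordinate $Z$ of $ne_1$ has the fixed density $\frac14\exp\{-(|z|-1)_+\}$, for which
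\[
\E(|Z|-1)_+=1/2,\qquad \E|Z|=5/4,\qquad \E Z^2=8/3.
\]

\subsection{A zero weight example}\label{ex1}

Let $m_1=\sigma=1$ and $\psi=\tanh$, and let $b_1$ range over $[0,1]$. Both networks output zero, so
\[
\ell_n^S(\theta)-\ell_n(\theta)=H_n=\log(n/4)-1/2+o_p(1).
\]
Thus discarding the normalizing constant of $q$ does not repair the printed statement. Nor does drawing $\Ymis$ conditionally on the response, since $w_2=0$ makes the conditional and unconditional distributions equal.

One might instead hold the values of $Y_1$ fixed while $\theta$ varies. If they are generated at $b_1=0$ and the likelihood is evaluated at $b_1=1$, the difference becomes
\[
\log(n/4)-\frac1n\sum_{i=1}^n(|Z^{(i)}-n|-1)_+=\log(n/4)-n+O_p(1).
\]
The differences at $b_1=0$ and $b_1=1$ are then about $n$ apart, and no term free of $\theta$ can remove both. The latent variables must therefore move with $\theta$, as they do in (\ref{network}).

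\subsection{A vanishing output noise example}\label{ex2}

Let $m_1=1$, $\psi(t)=t$ and $\sigma=1/n$, and let $w_2$ range over $[0,1]$. Write $Y=G/n$ with $G$ standard normal. The KNN outputs $0$ and the K-StoNet outputs $w_2Z/n$. Hence $\ell_n^S-H_n-\ell_n$ is an average of copies of $w_2GZ-w_2^2Z^2/2$, and it converges in probability to $-4w_2^2/3$. The limit depends on the parameter, so no centering helps if $\sigma$ is only bounded above.

\subsection{A wide layer example}\label{ex3}

Let $m_1=n$, $\sigma=1$, $\psi(t)=1+|t|$ and $w_2=a\,n^{-1/2}(1,\ldots,1)$ with $a\in[0,1]$. Then $m_1\sigma_1^2=1/n$, and the log-likelihood has finite moments for every $n$ and $a$. The KNN outputs $a\sqrt n$ and the K-StoNet outputs $a\sqrt n+aA/\sqrt n$, where $A=n^{-1}\sum_{j=1}^n|Z_j|$. Hence $\ell_n^S-H_n-\ell_n$ is an average of copies of
\[
-a^2A+\frac{aAY}{\sqrt n}-\frac{a^2A^2}{2n},
\]
which converges in mean to $-5a^2/4$. Again the limit depends on the parameter, so the moment condition needs some uniformity in $n$.

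\section{Discussion}\label{discussionsection}

We have reduced the equivalence of the K-StoNet and KNN losses to one deterministic inequality. The depth and widths do not enter its constant because all layers share the single budget $\sum_k\|w_k\|^2\leq r^2$. The proof of Theorem \ref{thm} uses the noise distribution only through $\E\|e\|^2$ and the kernel only through the bound on $\|\phi\|$. It therefore applies as well to a StoNet with a linear first layer, Gaussian noise and inputs in the unit ball.

The theorem compares two objective functions and makes no claim about a training algorithm. In particular, the optimization step of the imputation-regularized optimization algorithm \citep{Liang2018} holds the latent variables fixed while $\theta$ varies. Section \ref{ex1} shows that this frozen objective need not be close to the KNN loss, so the convergence of that algorithm is a separate question, which we have not addressed.

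\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
Run (\ref{network}) once with noise $e$ and once with noise $0$. Let $d_k$ be the distance between the two values of $Y_k$, and let $d_{h+1}$ be the distance between the two outputs. Put $a_k=c\|w_k\|$ and $e_{h+1}=0$. Then $d_1=\|e_1\|$, and for $2\leq k\leq h+1$ the Lipschitz property and the Cauchy--Schwarz inequality give
\[
d_k^2\leq\big(a_kd_{k-1}+\|e_k\|\big)^2\leq(1+a_k^2)\big(d_{k-1}^2+\|e_k\|^2\big).
\]
Each factor $1+a_k^2$ lies between $1$ and $\exp(a_k^2)$, so induction yields
\[
d_{h+1}^2\leq\|e\|^2\prod_{k=2}^{h+1}(1+a_k^2)\leq\|e\|^2\exp(c^2r^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
By (\ref{factor}), $\ell_n^S(\theta)-H_n-\ell_n(\theta)$ is an average of $n$ terms of the form
\[
\Delta_\theta=\log p\big(Y|\mu_\theta(X,e)\big)-\log p\big(Y|\mu_\theta(X,0)\big).
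\]
It therefore suffices to bound $\E\sup_\theta|\Delta_\theta|$ for one observation. The suprema are measurable, as they are taken over a separable set and the functions are continuous in $\theta$. Let $\delta=\mu_\theta(X,e)-\mu_\theta(X,0)$, so that $\|\delta\|\leq L\|e\|$ for all $\theta\in\Theta$ by Lemma \ref{lem}.

For classification, $\sigma^2\nabla_\mu\log p(y|\mu)$ is a difference of two probability vectors and has norm at most $\sqrt2$. Thus $|\Delta_\theta|\leq\sqrt2\sigma^{-2}L\|e\|$, which gives the stated bound.

For regression, $\sigma^2\Delta_\theta=\langle Y-\mu_\theta(X,0),\delta\rangle-\|\delta\|^2/2$. With $R=\sup_\theta\|Y-\mu_\theta(X,0)\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sigma^2\,\E\sup_\theta|\Delta_\theta|\leq Ls\,(\E R^2)^{1/2}+L^2s^2/2.
\end{equation}
To bound $R$, note that changing the input from $x$ to $x'$ amounts to injecting the noise $e_1=\beta(\phi(x')-\phi(x))$, whose norm is at most $2r$. By Lemma \ref{lem}, $\mu_\theta(x,0)$ is then within $2rL$ of $\E\mu_\theta(X,0)$, which in turn is within $M$ of $\E Y$. So all KNN outputs, for all $x$ and all $\theta\in\Theta$, lie in one ball of radius $M+2rL$. Fixing any $\theta_0\in\Theta$, we obtain
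\[
R\leq\|Y-\mu_{\theta_0}(X,0)\|+2M+4rL,\qquad\text{so}\qquad(\E R^2)^{1/2}\leq3M+4rL.
\]
Substituting into (\ref{cs}) gives the stated bound.

Both bounds tend to zero, since $\sigma$ is bounded below, $M=O(\sqrt m)$, and $\sqrt m\,s\to0$ by (\ref{energy}) and Assumption \ref{ass}-(v).
\end{proof}

\paragraph{Remark.} In the calculation of \citet{SunLiang2022}, the response itself is generated by the K-StoNet at the running parameter: $Y=\mu_\theta(X,e)+\eta$ with an independent error $\eta\sim N(0,\sigma^2I_m)$. Then $\Ymis$ is an exact draw from $\pi(\Ymis|X,Y,\theta)$ at each $\theta$. Conclusion (\ref{main}) holds in this setting too, without Assumption \ref{ass}-(ii). Indeed, Lemma \ref{lem} gives $R\leq\|\eta\|+L\|e\|$, so (\ref{cs}) yields $\E D_n\leq L\sqrt m\,s/\sigma+3L^2s^2/(2\sigma^2)\to0$.

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
The log-density of a coordinate $t$ of $e_k$ equals $\log(1/\sigma_k)-V$, where
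\[
V=\log(2+2C\varepsilon)+C(|t|-\varepsilon)_+\quad(k=1),
\qquad
V=\log\sqrt{2\pi}+\frac{t^2}{2\sigma_k^2}\quad(k\geq2).
\]
In both cases $V\geq0$ and $\E V\leq3$; for $k=1$ we use $\E\,C(|t|-\varepsilon)_+=1/(1+C\varepsilon)$. Let $\lambda_n=\min_{k\leq h}\log(1/\sigma_k)$, which tends to infinity by Assumption \ref{ass}-(v). Let $\bar V$ be the average of $V$ over all observations and hidden units. Then $H_n\geq(\lambda_n-\bar V)\sum_{k=1}^h m_k$. By Markov's inequality, for large $n$ we have $H_n\geq\lambda_n/2$ with probability at least $1-6/\lambda_n$. The second claim follows from $\ell_n^S-\ell_n\geq H_n-D_n$ and Theorem \ref{thm}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
This is the usual argument for M-estimators \citep[Theorem 5.7]{vdV1998}. For every $\theta\in\Theta$,
\[
\ell_n(\theta)\leq\ell_n^S(\theta)-H_n+D_n\leq\ell_n^S(\hat\theta_n)-H_n+D_n\leq\ell_n(\hat\theta_n)+2D_n,
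\]
which proves the first claim. Taking $\theta=\theta^*$ gives $Q^*(\theta^*)-Q^*(\hat\theta_n)\leq2D_n+2\sup_\Theta|\ell_n-Q^*|\pto0$. On the event $\|\hat\theta_n-\theta^*\|\geq\rho$ the left side is at least a positive constant, so the probability of this event tends to zero.
\end{proof}

\end{document}
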